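# A SHORT PROOF OF THE LIMIT THEOREMS FOR LOCAL $M$-ESTIMATION OF A CONDITIONAL VARIANCE, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wang and Tang stated consistency and asymptotic normality theorems for a local $M$-estimator of the conditional variance of an $\alpha$-mixing process. Their argument tacitly bounds pair probabilities of the design and treats the residuals as stationary and mixing. In that setting we give a short proof of both theorems, without blocking and without their last three assumptions. Normality also requires two rate conditions, which we show cannot be omitted.

We then treat residuals computed from the same sample. Consistency holds with only the pair bound added. The normality theorem as printed is false. We prove it under the pair bound, an orthogonality condition, a sharp bandwidth condition, and regularity conditions on the true errors and the first-stage kernel.

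**1. Introduction.** Consider a strictly stationary sequence $\{(X_i,Y_i)\}$ following the heteroscedastic model
$$
Y_i=m(X_i)+e_i,\qquad E(e_i|X_i)=0,\qquad E(e_i^2|X_i)=\sigma^2(X_i). \tag{1.1}
$$
Fan and Yao [8] estimated $\sigma^2$ by local linear smoothing of squared residuals. Fan and Jiang [7] studied local $M$-estimators of a regression function, and Jiang and Mack [9] and Cai and Ould-Saïd [3] treated dependent data. Wang and Tang [11] combined the two methods.

The proof in [11] expands the objective function to obtain consistency, and then expands the estimating equations to obtain normality. The central limit theorem for the score is referred to [3], at the price of three extra assumptions that serve a blocking and truncation argument. Here one covariance estimate gives both the law of large numbers and the central limit theorem (Lemma 4.1). One expansion gives existence, consistency and normality (Lemma 4.2). In the setting in which [11] argues, both theorems follow from these lemmas in a few lines. The only result on mixing that we quote is Davydov's inequality [5].

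Avoiding blocks is not a new idea. Rio [10] developed the Lindeberg method for mixing sequences, and Coulon-Prieur and Doukhan [4] and El Machkouri [6] used Lindeberg arguments for kernel density estimators. Closest to our proof is Bardet et al. [2, Lemma 3], who reduce the central limit theorem to covariances of complex exponentials. We combine that reduction with a telescoping sum of the kind used in [6, 10]. The resulting terms obey the estimate already needed for the variance, so we need no Gaussian comparison variables, cut-off lag or bounded summands. Finding a root by minimizing over a disc is classical and is also used in [7, 11].

The normality theorem [11, Theorem 3.2] cannot be proved exactly as printed, because it is false (Proposition 3.3). The residuals depend on the whole sample, which the argument in [11] does not take into account. Lemmas 4.3 and 4.4 supply this missing step. Our use of orthogonality together with smoothness of the preliminary estimator follows an idea from semiparametric theory; see Andrews [1].

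Section 2 gives the estimator and the assumptions, Section 3 the results, and Section 4 the proofs. Section 5 concludes.

**2. Local $M$-estimator and assumptions.** Let $\widehat m$ be the local linear estimator of $m$ with kernel $W$ and bandwidth $\bar h$, written out in (4.5) and set to zero where undefined. Fix $x_0$ and put
$$
u_i=(Y_i-\widehat m(X_i))^2-\sigma^2(X_i),\qquad v_i=e_i^2-\sigma^2(X_i),
$$
$$
N=nh,\qquad T_i=\frac{X_i-x_0}{h},\qquad R_i=\sigma^2(X_i)-\sigma^2(x_0)-\dot\sigma^2(x_0)(X_i-x_0).
$$
Parametrize the line $a+b(x-x_0)$ by $\theta=(a-\sigma^2(x_0),\,h[b-\dot\sigma^2(x_0)])^T$. For a loss $\rho$ with derivative $\psi$, the objective function of [11] and its negative gradient are
$$
L_n(\theta)=\frac1N\sum_{i=1}^nK(T_i)\rho(u_i+R_i-\theta_1-\theta_2T_i),
$$
$$
\Psi_n(\theta)=\frac1N\sum_{i=1}^n\mathbf k(T_i)\psi(u_i+R_i-\theta_1-\theta_2T_i),\qquad \mathbf k(t)=K(t)\binom1t.
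$$
As in the proof of [11, Theorem 3.1], the estimator is defined by taking
$$
\widehat\theta=\big(\widehat\sigma^2(x_0)-\sigma^2(x_0),\ h[\widehat{\dot\sigma}{}^2(x_0)-\dot\sigma^2(x_0)]\big)^T
$$
to be a zero of $\Psi_n$ nearest the origin. If there is no zero, put $\widehat\theta=0$.

Since $u_i$ depends on $n$, we fix the following conventions. All bounds, and the limits in Assumption 5, are uniform in $n$, in the indices, and in $x,y$ near $x_0$. The statement $E[g_i|X_i=x]\to G$ refers to $n\to\infty$ and $x\to x_0$, uniformly in $i$. For variables not depending on $n$, this is continuity at $x_0$. With these conventions, the following are contained in Assumptions 1–8 of [11].

**Assumption 1.** The density $p$ of $X_i$ is continuous and positive at $x_0$. The derivatives $\ddot m$ and $\ddot\sigma^2$ exist near $x_0$ and are continuous at $x_0$.

**Assumption 2.** $K$ and $W$ are continuous probability densities vanishing outside $[-1,1]$.

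**Assumption 3.** $h,\bar h\to0$ and $nh,n\bar h\to\infty$.

**Assumption 4.** $\mu_n:=\sup_{i\le n,\,|x-x_0|\le h}|E[\psi(u_i)|X_i=x]|\to0$.

**Assumption 5.** Put $\omega(w,\delta)=\sup_{|z|\le\delta}|\psi(w+z)-\psi(w)-\psi'(w)z|$. As $\delta\to0$,
$$
E[\omega(u_i,\delta)|X_i=x]=o(\delta),\qquad E\Big[\sup_{|z|\le\delta}|\psi'(u_i+z)-\psi'(u_i)|\,\Big|\,X_i=x\Big]=o(1).
$$

**Assumption 6.** $\psi$ is continuous, and $\psi'$ is a fixed version of its almost everywhere derivative. Moreover,
$$
E[\psi'(u_i)|X_i=x]\to G_1>0,\qquad E[\psi^2(u_i)|X_i=x]\to G_2>0,
$$
and $E[|\psi(u_i)|^{2+\gamma}+|\psi'(u_i)|^{2+\gamma}|X_i=x]$ is bounded for some $\gamma>0$.

**Assumption 7.** $E[\psi^2(u_i)+\psi^2(u_j)|X_i=x,X_j=y]$ is bounded.

**Assumption 8.** The mixing coefficients of $\{(X_i,Y_i)\}$ satisfy $\sum_l l^q\alpha(l)^\kappa<\infty$ for some $q>\kappa:=\gamma/(2+\gamma)$.

The proof of [11, Lemma 4.1] uses two further properties without listing them. The first enters its bound on $E|Z_{n,i}Z_{n,j}|$, and the second its application of Davydov's inequality.

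**Assumption P.** $P(X_i\in I,X_j\in I)\le C|I|^2$ for $i\ne j$ and all intervals $I$ near $x_0$.

**Assumption S.** For each $n$, the sequence $(X_i,u_i)_{i\le n}$ is stationary with mixing coefficients at most $\alpha(\cdot)$.

Assumption P holds if the joint densities are uniformly bounded near $(x_0,x_0)$. When Assumption S is imposed, $\widehat m$ may be any estimator. It holds if $\widehat m$ is replaced by $m$ or by nonrandom functions $m_n$, but it cannot be taken for granted when $\widehat m$ is fitted to the same sample. For that case we use Assumption F below.

Call variables $g_i$ *regular* if $E[|g_i|^{2+\gamma}|X_i=x]$ and $E[g_i^2+g_j^2|X_i=x,X_j=y]$ are bounded. Thus $\psi(u_i)$ is regular under Assumptions 6 and 7.

**Assumption F.**

- (F1) Assumptions 4–7 hold with $v_i$ in place of $u_i$, also in the definitions of $\mu_n,G_1,G_2$. In addition, $\sqrt N\mu_n\to0$ and $E[\omega(v_i,\delta(1+|e_i|))|X_i=x]=o(\delta)$ uniformly near $x_0$.
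- (F2) $W$ is Lipschitz and the errors $e_i$ are regular.
- (F3) $r_n:=\bar h^2+(n\bar h)^{-1/2}=O(N^{-1/2})$.
- (F4) The limit $c=\lim_{x\to x_0}E[e_i\psi'(v_i)|X_i=x]$ exists and equals zero.

**Remark 2.1.** Condition (F3) allows $h\asymp\bar h\asymp n^{-1/5}$. Condition (F4) holds for least squares, and for every $\psi$ if the errors are conditionally symmetric. If $\psi$ is Lipschitz with bounded $\psi'$, the weight $1+|e_i|$ in (F1) costs nothing, because for every $M$
$$
\omega(v_i,\delta(1+|e_i|))\le\omega(v_i,\delta(1+M))+C\delta(1+|e_i|)1\{|e_i|>M\}.
$$

**3. Main results.** Write $K_l=\int t^lK(t)\,dt$ and $J_l=\int t^lK^2(t)\,dt$, and set
$$
U=\begin{pmatrix}K_0&K_1\\K_1&K_2\end{pmatrix},\qquad V=\begin{pmatrix}J_0&J_1\\J_1&J_2\end{pmatrix},\qquad A=\binom{K_2}{K_3},
$$
$$
H=G_1p(x_0)U,\qquad \beta_n=\frac{h^2\ddot\sigma^2(x_0)}2U^{-1}A,\qquad \Sigma=\frac{G_2}{G_1^2p(x_0)}U^{-1}VU^{-1}.
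$$

**Theorem 3.1.** *Under Assumptions 1–8 and P, $\Psi_n$ has a zero with probability tending to one, and $\widehat\theta\xrightarrow{P}0$.*

**Theorem 3.2.** *Let Assumptions 1–3, 8 and P hold. Suppose that either*

(i) *Assumptions 4–7 and S hold, $nh^5=O(1)$ and $\sqrt{nh}\,\mu_n\to0$; or*

(ii) *Assumption F holds.*

*Then $\Psi_n$ has a zero with probability tending to one, and*
$$
\sqrt{nh}\,(\widehat\theta-\beta_n)\xrightarrow{D}\mathcal N(0,\Sigma). \tag{3.1}
$$

These are the conclusions of Theorems 3.1 and 3.2 of [11]. Assumptions 9–11 of that paper are not used. The next result explains the added conditions.

**Proposition 3.3.**

(a) *Conclusion (3.1) can fail for bounded i.i.d. data with $\psi=\arctan$ and $h=\bar h=n^{-1/5}$, although Assumptions 1–11 of [11] hold, as do all hypotheses of Theorem 3.2(ii) except $c=0$.*

(b) *For any bandwidths satisfying Assumption 3 but not (F3), conclusion (3.1) fails for some i.i.d. model and some $\psi$ satisfying the other hypotheses of Theorem 3.2(ii).*

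(c) *None of Assumption P, $nh^5=O(1)$ and $\sqrt{nh}\,\mu_n\to0$ can be deleted from Theorem 3.2(i).*

**4. Lemmas and proofs.** Assumptions 1–3, 8 and P are in force in all four lemmas. For bounded Borel $f$ with compact support, a change of variables shows that
$$
E[g_i|X_i=x]\to G\quad\text{implies}\quad \frac1N\sum_iE[f(T_i)g_i]\to Gp(x_0)\int f. \tag{4.1}
$$
Davydov's inequality [5] states that
$$
|\mathrm{Cov}(Z,Z')|\le C\alpha^\kappa\|Z\|_{2+\gamma}\|Z'\|_{2+\gamma},
$$
where $\alpha$ is the strong mixing coefficient between $\sigma(Z)$ and $\sigma(Z')$ and $C$ is absolute. By separating real and imaginary parts, it extends to complex variables, with $\mathrm{Cov}(Z,Z')=EZZ'-EZ\,EZ'$.

**Lemma 4.1.** *For each $n$, let $(X_i,g_i)_{i\le n}$ be stationary with mixing coefficients at most $\alpha(\cdot)$. Let $f$ be bounded, Borel and zero outside $[-L,L]$. Put $\xi_i=f(T_i)g_i$ and $Q_n=\sum_{i\le n}\xi_i$.*

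(a) *If the $g_i$ are regular, then $\mathrm{Var}\,Q_n\le CN$, where $C$ depends on $f$ only through $L$ and $\sup|f|$.*

(b) *If the $g_i$ are regular, $E[g_i^2|X_i=x]\to G$ and $EQ_n=o(\sqrt N)$, then $Q_n/\sqrt N\xrightarrow{D}\mathcal N(0,Gp(x_0)\int f^2)$.*

(c) *If $E[|g_i|^r|X_i=x]$ is bounded for some $r>1$, then $E|Q_n-EQ_n|=o(N)$.*

*Proof of Lemma* 4.1. For regular $g_i$ we have $E|\xi_i|^r\le Ch$ when $1\le r\le2+\gamma$. By Assumption P, also $E|\xi_j\xi_k|\le Ch^2$ for $j<k$.

Let $Z$ be a function of the pairs $(X_i,g_i)$, $i\le j$, with $|Z|\le|\xi_j|$. Let $Z'$ be a function of the $k$th pair with $|Z'|\le|\xi_k|$. Their covariance is $O(h^2)$ by the moment bounds, and $O(\alpha(k-j)^\kappa h^{1-\kappa})$ by Davydov's inequality. Hence
$$
|\mathrm{Cov}(Z,Z')|\le Ch\min\{h,(\alpha(k-j)/h)^\kappa\}. \tag{4.2}
$$
Moreover,
$$
\epsilon_n:=\sum_{l\ge1}\min\{h,(\alpha(l)/h)^\kappa\}\to0. \tag{4.3}
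$$
Indeed, $\alpha$ is nonincreasing, so Assumption 8 gives $\alpha(l)^\kappa\le Cl^{-1-q}$. Since $\min(x,y)\le(x^\kappa y)^{1/(1+\kappa)}$, the $l$th term is at most $Cl^{-(1+q)/(1+\kappa)}$. This is summable, and dominated convergence applies.

(a) By (4.2), $\mathrm{Var}\,Q_n\le CN(1+\epsilon_n)$.

(b) Fix $t$, and put $s=t/\sqrt N$, $\zeta_k=\exp(\mathrm is\xi_k)$, $\phi=E\zeta_1$ and $\Pi_k=\zeta_1\cdots\zeta_k$, with $\Pi_0=1$. Since $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(\zeta_j-1)$,
$$
E\Pi_k-\phi E\Pi_{k-1}=\mathrm{Cov}(\Pi_{k-1},\zeta_k)=\sum_{j<k}\mathrm{Cov}\big(\Pi_{j-1}(\zeta_j-1),\ \zeta_k-1\big).
$$
Here $|\Pi_{j-1}|=1$ and $|\zeta_j-1|\le|s\xi_j|$, so (4.2) bounds the sum by $Cs^2h\epsilon_n=Ct^2\epsilon_n/n$. As $|\phi|\le1$, iteration gives
$$
|E\exp(\mathrm itQ_n/\sqrt N)-\phi^n|\le Ct^2\epsilon_n\to0.
$$
With $r=\min(3,2+\gamma)$, Taylor's formula and (4.1) give
$$
n(\phi-1)=\mathrm isEQ_n-\frac{t^2}{2h}E\xi_1^2+O(N^{1-r/2})\to-\frac{t^2}2Gp(x_0)\int f^2.
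$$
Thus $\phi^n$ tends to the required characteristic function.

(c) The variables $g_i1\{|g_i|\le M\}$ are regular, so by (a) they contribute $O(\sqrt N)$ to $E|Q_n-EQ_n|$. The rest contributes at most $CNM^{1-r}$. Let $n\to\infty$ and then $M\to\infty$. $\square$

The lemma and (4.1) remain valid, with the same proofs, if $h$ is replaced by $\bar h$ and the window is centered at points $x_n\to x_0$.

In the next lemma we shall take $w_i=u_i$ and $\Delta_i=0$, except in the proof of Theorem 3.2(ii).

**Lemma 4.2.** *Write $u_i=w_i+\Delta_i$, where the $w_i$ satisfy Assumption 6. Let $\delta_n\to0$ be positive constants with $h^2=O(\delta_n)$. Suppose that*

(a) $N^{-1}\sum_iK(T_i)T_i^l\psi'(w_i)\xrightarrow{P}G_1p(x_0)K_l$ *for $0\le l\le3$;*

(b) $N^{-1}\sum_iK(T_i)\,\omega(w_i,|\Delta_i|+M\delta_n)=o_p(\delta_n)$ *for every $M>0$;*

(c) $S_n:=N^{-1}\sum_i\mathbf k(T_i)[\psi(w_i)+\psi'(w_i)\Delta_i]=O_p(\delta_n)$.

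*Then $\Psi_n$ has a zero with probability tending to one, and*
$$
\widehat\theta=\beta_n+H^{-1}S_n+o_p(\delta_n).
$$

*Proof of Lemma* 4.2. Put $\theta^*=\beta_n+H^{-1}S_n=O_p(\delta_n)$. Uniformly for $|T_i|\le1$, we have $R_i=\frac12h^2\ddot\sigma^2(x_0)T_i^2+o(h^2)$. Also $N^{-1}\sum_iK(T_i)|\psi'(w_i)|=O_p(1)$. Expand $\psi$ at $w_i$, using (a) for the linear term and (b) for the remainder. For every $M$,
$$
\sup_{|\theta|\le M\delta_n}|\Psi_n(\theta)-H(\theta^*-\theta)|=o_p(\delta_n). \tag{4.4}
$$
Let $\lambda>0$ be the least eigenvalue of $H$. On the circle $|\theta|=M\delta_n$,
$$
\theta^T\nabla L_n(\theta)=-\theta^T\Psi_n(\theta)\ge M\delta_n\big(\lambda M\delta_n-|H\theta^*|-o_p(\delta_n)\big).
$$
Given $\epsilon>0$, choose $M$ so that the right side is positive with probability at least $1-\epsilon$ for large $n$. On this event the minimum of $L_n$ over the disc is attained at an interior point, which is a zero of $\Psi_n$. The nearest zero $\widehat\theta$ therefore lies in the disc. Substituting it in (4.4) proves the lemma. $\square$

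*Under Assumption S the next two lemmas are not needed.* They concern the fitted mean. For a center $x_n$, put $\bar T_j=(X_j-x_n)/\bar h$, $W_l(t)=t^lW(t)$, $\nu_l=\int W_l$, and
$$
s_l(t)=\frac1{n\bar h}\sum_jW_l(\bar T_j-t),\qquad y_l(t)=\frac1{n\bar h}\sum_jW_l(\bar T_j-t)Y_j.
$$
Then $\nu_0\nu_2-\nu_1^2>0$, and the local linear estimator is
$$
\widehat m(x_n+\bar ht)=\frac{s_2y_0-s_1y_1}{s_0s_2-s_1^2}(t). \tag{4.5}
$$
With $D=\widehat m-m$, we have
$$
u_i-v_i=-2e_iD(X_i)+D(X_i)^2. \tag{4.6}
$$

**Lemma 4.3.** *Under Assumptions 5 and 6, the conclusion of Lemma 4.1(c) holds for $f(t)=t^lK(t)$ and $g_i=g(u_i)$, where $g=\psi$ or $g=\psi'$.*

*Proof of Lemma* 4.3. Let $x_n\to x_0$. Lemma 4.1(c) and (4.1) give $s_l(t)\to p(x_0)\nu_l$ and $y_l(t)\to m(x_0)p(x_0)\nu_l$ in probability. The convergence is uniform for $|t|\le1$, since $W_l$ is uniformly continuous and $\sum_j(1+|Y_j|)1\{|\bar T_j|\le2\}=O_p(n\bar h)$. By (4.5), $\sup_{|x-x_n|\le\bar h}|D(x)|\xrightarrow{P}0$.

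Call events $B_i$ *rare* if $\sum_iP(B_i,|T_i|\le1)=o(N)$. Cover $[x_0-h,x_0+h]$ by $O(h/\ell)$ intervals $I$ of length $\ell=\min(h,\bar h)$. By Assumption P, the number of $X_i$ in each interval has second moment $O((n\ell)^2)$. The Cauchy–Schwarz inequality gives, for every $\epsilon>0$,
$$
\sum_iP(|D(X_i)|>\epsilon,\ |T_i|\le1)\le CN\max_IP\Big(\sup_I|D|>\epsilon\Big)^{1/2}.
$$
This is $o(N)$ because the sequence $x_n$ was arbitrary.

By (4.6) and $P(|e_i|>M|X_i=x)\le C/M^2$, the events $|u_i-v_i|>\epsilon$ are rare. Assumptions 5 and 6 give $E[\sup_{|z|\le\delta}|g(u_i+z)-g(u_i)|\,|X_i=x]\to0$ as $\delta\to0$. By Markov's inequality, the events $|g(u_i)-g(v_i)|>\epsilon$ are therefore rare too.

Let $g^M$ be $g$ clipped to $[-M,M]$. Replacing $g(u_i)$ by $g^M(u_i)$ changes $Q_n$ by at most $CN/M$ in $L^1$. Replacing $g^M(u_i)$ by $g^M(v_i)$ changes it by a further $o(N)$. Apply Lemma 4.1(c) to $g^M(v_i)$ and let $M\to\infty$. $\square$

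**Lemma 4.4.** *Assume (F2) and (F3), and put $d_n(t)=D(x_0+ht)$. With probability tending to one $d_n$ is absolutely continuous on $[-1,1]$, and*
$$
\sup_{[-1,1]}|d_n|+\Big(\int_{-1}^1d_n'^{\,2}\Big)^{1/2}=O_p(N^{-1/2}).
$$

*Proof of Lemma* 4.4. By (F3), $h\le L\bar h$ for some $L$. For absolutely continuous $f$ on $[-L,L]$, put $\|f\|=\sup|f|+(\int f'^2)^{1/2}$. Then
$$
\|fg\|\le\|f\|\,\|g\|,\qquad \|f\|^2\le C\int(f^2+f'^2).
$$
Take $x_n=x_0$. Local linear smoothing reproduces affine functions, so we may assume $m(x_0)=\dot m(x_0)=0$. Then $\|m(x_0+\bar h\,\cdot)\|=O(\bar h^2)$, and $Ey_l(t)$ and $Ey_l'(t)$ are $O(\bar h^2)$.

Apply Lemma 4.1(a) to $W_l(\cdot-t)$ and $W_l'(\cdot-t)$, and note that $\int W_l'=0$. Uniformly for $|t|\le L$,
$$
E[y_l(t)^2+y_l'(t)^2]\le Cr_n^2,\qquad E[(s_l(t)-p(x_0)\nu_l)^2+s_l'(t)^2]\to0.
$$
Integration gives $\|y_l\|=O_p(r_n)$ and $\|s_l-p(x_0)\nu_l\|=o_p(1)$. The denominator of (4.5) thus converges in norm, in probability, to a positive constant, so its reciprocal has norm $O_p(1)$. Hence $\|D(x_0+\bar h\,\cdot)\|=O_p(r_n)$. Rescaling by $h/\bar h\le L$ finishes the proof. $\square$

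*Proof of Theorem* 3.1. Use Lemma 4.2 with $w_i=u_i$. Condition (a) and $E|S_n|\to0$ follow from (4.1), Assumptions 4 and 6, and Lemma 4.3. Under Assumption S, use Lemma 4.1(c) in place of Lemma 4.3. Take $\delta_n=h^2+E|S_n|$. Markov's inequality gives (c) and, by Assumption 5, also (b). Hence $\widehat\theta=O_p(\delta_n)=o_p(1)$. $\square$

*Proof of Theorem* 3.2. Take $\delta_n=N^{-1/2}$. In both cases $h^2=O(\delta_n)$; in case (ii) this is because (F3) gives $h=O(\bar h)$ and $\bar h^2=O(\delta_n)$.

Let $w_i=u_i$ in case (i) and $w_i=v_i$ in case (ii). Lemma 4.1(c) and (4.1) give condition (a) of Lemma 4.2. Lemma 4.1(b), applied to linear combinations of the components of $\mathbf k$, gives
$$
\sqrt NS_n^0\xrightarrow{D}\mathcal N(0,G_2p(x_0)V),\qquad S_n^0:=\frac1N\sum_i\mathbf k(T_i)\psi(w_i). \tag{4.7}
$$

(i) Here $S_n=S_n^0$, and Assumption 5 gives condition (b). Lemma 4.2 and (4.7) yield (3.1).

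(ii) For later use, we allow any value of the limit $c$. By (4.6) and Lemma 4.4,
$$
\max_{|T_i|\le1}\frac{|\Delta_i|}{1+|e_i|}=O_p(\delta_n).
$$
So (F1) and Markov's inequality give condition (b). The term $D(X_i)^2$ in $\Delta_i$ contributes $O_p(\delta_n^2)$ to $S_n$. To treat the other term, put
$$
F_n(t)=\frac1N\sum_i\mathbf k(T_i)e_i\psi'(v_i)1\{T_i\ge t\}-cp(x_0)\int_t^1\mathbf k,\qquad |t|\le1.
$$
The variables $e_i\psi'(v_i)$ have bounded conditional moments of order $1+\gamma/2$. Hence $E\sup|F_n|\le C$, and Lemma 4.1(c) with (4.1) gives $E|F_n(t)|\to0$ for each $t$. It follows that $\int|F_n|^2\le\sup|F_n|\int|F_n|=o_p(1)$.

Write $d_n(t)=d_n(-1)+\int_{-1}^td_n'$. Lemma 4.4 and the Cauchy–Schwarz inequality give
$$
\frac1N\sum_i\mathbf k(T_i)e_i\psi'(v_i)d_n(T_i)-cp(x_0)\int\mathbf kd_n
=d_n(-1)F_n(-1)+\int_{-1}^1d_n'F_n=o_p(\delta_n).
$$
Thus $S_n=S_n^0-2cp(x_0)\int\mathbf kd_n+o_p(\delta_n)$, which is $O_p(\delta_n)$. By Lemma 4.2,
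$$
\widehat\theta=\beta_n+H^{-1}S_n^0-\frac{2c}{G_1}U^{-1}\int\mathbf kd_n+o_p(N^{-1/2}). \tag{4.8}
$$
For $c=0$, (4.7) and (4.8) yield (3.1). $\square$

*Proof of Proposition* 3.3. Unless stated otherwise, the data are i.i.d., $X_i$ is uniform on $[-1,1]$ and independent of $e_i$, $x_0=0$, $\sigma\equiv1$ and $K(t)=W(t)=(1-|t|)_+$. Then $\beta_n=0$.

In (a) and (b), $\psi$ is bounded and has a bounded, uniformly continuous derivative. So Assumptions 5 and 7 and all moment bounds are automatic. Given $X_i=x$ near $0$, $D(X_i)\to0$ in probability. By bounded convergence, the limits in Assumptions 4 and 6 are the same for $u_i$ as for $v_i$.

If $m(x)=12x^2$, then $D(x_n+\bar ht)$ is the local linear smooth of the errors plus
$$
12\bar h^2\,\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}(t)=\bar h^2(2+o_p(1)), \tag{4.9}
$$
uniformly for $|t|\le1$, as in the proof of Lemma 4.3.

(a) Let $e_i$ take the values $\sqrt2,0,-1$ with probabilities $\pi_0,\pi_0,\sqrt2\pi_0$, where $\pi_0=1/(2+\sqrt2)$. Then $Ee_i=0$, $Ee_i^2=1$, and $v_i$ takes the corresponding values $1,-1,0$. For $\psi=\arctan$,
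$$
E\psi(v_i)=0,\qquad c=-\pi_0/\sqrt2\ne0.
$$
Assumptions 8–10 of [11] hold by independence and boundedness. Its Assumption 11 asks that $n^{-\gamma/4}h^{(2+\gamma)/\tau-1-\gamma/4}=O(1)$, with $\tau>2+\gamma$. This holds for $\gamma=1$ and $\tau=4$.

Compare the models $m=0$ and $m(x)=12x^2$, built on the same $(X_i,e_i)$. They have the same $S_n^0$, and $\sqrt N\bar h^2=1$. By (4.8) and (4.9), their values of $\sqrt N\widehat\theta$ differ by $-(4c/G_1)(1,0)^T+o_p(1)$. So (3.1) fails in at least one of them. No other choice of root helps, since $L_n$ is strictly convex with probability tending to one.

(b) Pass to a subsequence along which $\sqrt Nr_n\to\infty$. Let $m(x)=12x^2$, and let $e_i$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Then $v_i=\pm1$ with equal probabilities, and $c=0$ by symmetry.

Choose a continuous nondecreasing $\eta$ with $\eta(0)=0$ that vanishes so slowly that $\sqrt Nr_n\eta(r_n/2)\to\infty$ along a further subsequence. Let $\chi\ge0$ be a $C^1$ function supported in $[0,2]$, with $\chi(1+z)=\int_0^{|z|}\eta$ for $|z|\le\frac12$. Then $\sqrt N\chi(1+r_n)\to\infty$.

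Both $\arctan$ and $\arctan+\chi$ satisfy the hypotheses on $\psi$. Suppose that (3.1) holds for both. They are Lipschitz, so $\Psi_n(0)=O_p(N^{-1/2})$ for both, and subtraction gives
$$
\frac1N\sum_iK(T_i)\chi(u_i)=O_p(N^{-1/2}). \tag{4.10}
$$

Let $B_i=\{e_i=-\sqrt2,\ r_n\le D(X_i)\le1/10\}$. Condition on $X_i=x_n\in[-h,h]$ and $e_i=-\sqrt2$; this single observation changes the sums in (4.5) by $O(1/(n\bar h))$. By (4.9) and Lemma 4.1(b),
$$
D(X_i)=\bar h^2(2+o_p(1))+(n\bar h)^{-1/2}Z_n,
$$
where $Z_n$ has a nondegenerate normal limit. Hence $P(B_i|X_i=x)$ is bounded away from zero for $|x|\le h$ and large $n$.

The variable $\Lambda_n=N^{-1}\sum_iK(T_i)1_{B_i}$ thus has mean bounded away from zero and bounded second moment. It cannot tend to zero in probability. But on $B_i$, (4.6) gives $1+r_n\le u_i\le3/2$. So (4.10) implies $\Lambda_n\sqrt N\chi(1+r_n)=O_p(1)$, a contradiction.

(c) Use the errors of (b), with $\psi(z)=z$, $m=\widehat m=0$ and $h=n^{-1/5}$. In each of the following modifications Assumption S holds, and the least squares formula gives
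$$
\widehat\theta=(H^{-1}+o_p(1))\,\frac1N\sum_i\mathbf k(T_i)(u_i+R_i).
$$

First, take $\widehat m\equiv N^{-1/4}$. Then $\mu_n=N^{-1/2}$, and the limit in (3.1) is shifted by $(1,0)^T$.

Second, rescale the errors so that $\sigma^2(x)=1+|x|^3$, and take $h=n^{-1/8}$. Then $\beta_n=0$, while $\widehat\theta_1/h^3\xrightarrow{P}\int|t|^3K(t)\,dt>0$ and $\sqrt Nh^3\to\infty$.

Third, replace observation $i$ by observation $i+b_i$, where the $b_i$ are independent fair $\{0,1\}$ variables, independent of the data. The new sequence is stationary and $1$-dependent, and only Assumption P fails. Apart from the endpoints, original observation $k$ occurs $M_k=1-b_k+b_{k-1}$ times, and $n^{-1}\sum M_k^2\to3/2$ almost surely. Lindeberg's theorem, applied conditionally on $(b_i)$, gives the limit $\mathcal N(0,\frac32\Sigma)$. $\square$

**5. Conclusions.** Under Assumptions P and S, both limit theorems reduce to the covariance bound (4.2) and the expansion (4.4). No condition linking the bandwidth to the mixing rate is needed.

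When the mean is fitted to the same sample, consistency holds under Assumptions 1–8 and P, but the fit contributes the extra term in (4.8). The limit law stated in [11] is recovered under Assumption F. The orthogonality condition (F4) cannot be omitted. The bandwidth condition (F3) is exact for the class of losses considered, although a particular loss such as least squares may permit a wider range [8]. We do not claim that (F2) or the weight in (F1) is necessary.
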